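# GLOBAL CONVERGENCE OF THE PENALIZED FLIP-FLOP ALGORITHM UNDER KRONECKER PRODUCT STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the penalized flip-flop (FFP) algorithm of Tsiligkaridis and Hero, which estimates a Gaussian covariance $\Sigma_0=A_0\otimes B_0$ by alternating minimization of a non-convex $\ell_1$-penalized objective. Their consistency theorem fixes the dimensions and assumes that FFP reaches the global minimum. We prove this assumption, in high dimension. For well-conditioned $p\times p$ factors whose inverses have $O(p)$ nonzero entries, $n\ge Cp$ samples give a single stationary point, simultaneously for all penalties $\lambda\le c/\sqrt p$. FFP converges to it linearly from every initialization. The order $n\asymp p$ is sharp, even when $\Sigma_0=I$. If $\lambda$ is tuned to the noise level and the precision factors have bounded absolute row sums, then $n\ge C\log p$ already suffices for FFP, started at the identity, to converge linearly to the unique global minimizer. The theorems also cover unequal dimensions and growing sparsity.

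***Index Terms***— high dimensional inference, penalized maximum likelihood, Kronecker product, Glasso, global optimality

## 1. INTRODUCTION

Matrix-valued data in genomics, imaging and communications are often modeled as Gaussian with separable covariance
$$\Sigma_0=A_0\otimes B_0,\tag{1}$$
where $A_0$ is $p\times p$ and $B_0$ is $q\times q$. To exploit sparsity of $\Theta_0=\Sigma_0^{-1}$, Tsiligkaridis and Hero [1] add an $\ell_1$ penalty to the flip-flop iteration [2]. Their Theorem 1 asserts convergence to a local minimum when the sample covariance is invertible, which requires $n\ge pq$, and they expected that nothing stronger could be proved. Their Theorem 2 gives the rate $n^{-1/2}$ for fixed $p,q$, assuming convergence to the global minimum.

Later work obtained high dimensional rates without solving the optimization problem. The results of [3, 4] concern a fixed number of iterations, the estimator of [5] is non-iterative, and the gradient method of [6] converges up to statistical error from a good start. Rates for some local minimizer of an additively penalized likelihood are stated in [7, 8]. Sun and Khare [9] identify gaps in those proofs and give a corrected result, again for a local minimizer that need not be the algorithm's output. Without a penalty the objective is geodesically convex [10], and a global theory exists [11, 12]. The $\ell_1$ penalty destroys this convexity.

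The first contribution of this paper is to prove that the unmodified FFP algorithm converges linearly to the exact, unique global minimizer, with far fewer than $pq$ samples (Theorem 1). This removes both the global-minimum assumption and the fixed-dimension restriction from [1, Thm. 2] (Theorem 2). The second contribution is to show where global convergence ends. For $p=q$, order $p$ samples are needed for a unique local minimum along the regularization path (Proposition 1). A large penalty can create saddle points even with infinite data, contrary to [1, Thm. 1] (Proposition 2).

We borrow several ideas. The use of the spectral gap of a random quantum channel comes from [11]. The signed square root in Lemma 3 follows Matoušek's extrapolation of Poincaré inequalities [13]. Lemma 2 uses Maurey's random rounding; see [14] for a discretization approach to graphical models. Splitting on the true support and counting active entries are standard lasso arguments [15, 16].

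## 2. NOTATION

Let $S^k_{++}$ be the cone of $k\times k$ positive definite matrices. We write $|H|_1$ and $|H|_\infty$ for entrywise norms, and $\|H\|_2$ and $\|H\|_F$ for the spectral and Frobenius norms. For symmetric $k\times k$ matrices we use the normalized quantities
$$\tau(H)=\frac{\operatorname{tr}H}{k},\quad \ell(H)=\frac{|H|_1}{k},\quad \|H\|=\frac{\|H\|_F}{\sqrt k},\quad \|H\|_*=\tau\big((H^2)^{1/2}\big).$$
If $H$ has at most $dk$ nonzero entries, then $\ell(H)\le\sqrt d\,\|H\|$.

Put $m=\min(p,q)$ and $M=\max(p,q)$. Fix a confidence parameter $L\ge1+\log M$ and set
$$\lambda_0=\sqrt{\frac L{nm}},\quad \gamma=\lambda_0\sqrt M,\quad \sigma_0=\sqrt{\frac{M+L}{nm}}\le\sqrt2\,\gamma,\quad \omega=\sqrt{\frac{M+L}n}.$$

Positive constants $C,c$ depend only on the eigenvalue bound $\kappa$ below and may change between lines. They never depend on the named constants $C_0,C_1\ge1$, which are chosen large, or on $c_0$, which is chosen small. The named constants also depend only on $\kappa$. Each lemma stated for one factor also holds for the other.

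## 3. GRAPHICAL LASSO FRAMEWORK

Let $\hat S_n$ be the sample covariance of $n$ independent $N(0,\Sigma_0)$ vectors. For $\lambda\ge0$, the objective of [1] on $S^p_{++}\times S^q_{++}$ is
$$J(X,Y)=\operatorname{tr}\big((X\otimes Y)\hat S_n\big)-q\log\det X-p\log\det Y+\lambda|X|_1|Y|_1.\tag{2}$$
It depends only on $X\otimes Y$, and uniqueness always refers to this product. Since $J$ is convex in each block, a pair is *stationary* exactly when each block minimizes $J$ given the other. Define symmetric matrices $T_Y,T_X$ by
$$\operatorname{tr}\big((X\otimes Y)\hat S_n\big)=q\operatorname{tr}(XT_Y)=p\operatorname{tr}(YT_X).$$

**Assumption 1.** *The eigenvalues of $A_0,B_0$ lie in $[1/\kappa,\kappa]$. The matrices $X_0=A_0^{-1}$ and $Y_0=B_0^{-1}$ have at most $dp$ and $dq$ nonzero entries, where $1\le d\le M$.*

The choice $d=M$ imposes no sparsity. Let $\rho=\max\{1,\ell(X_0),\ell(Y_0)\}$, so that $\rho\le\kappa\sqrt d$. Let $R\ge1$ bound the absolute row sums of $X_0$ and $Y_0$. Define
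$$\varepsilon=\lambda\rho\sqrt d+\sigma,\qquad \sigma=\begin{cases}0,&\lambda\ge C_0\lambda_0,\\ \sigma_0,&\lambda<C_0\lambda_0.\end{cases}$$
Our basic condition is
$$\varepsilon\sqrt M\le c_0.\tag{3}$$
It has the same form as the locality condition of [9]. Since $\lambda_0\le\varepsilon$, it implies $\gamma\le c_0$. It also gives $\lambda\rho^2+\rho\sigma^2\le\kappa\varepsilon$.

Throughout, $U=A_0^{1/2}XA_0^{1/2}$ and $V=B_0^{1/2}YB_0^{1/2}$. We use three terms.

- $X$ is *normalized* if $\tau(U)=1$. We write $\bar X=X/\tau(U)$ and $\bar U=U/\tau(U)$. A normalized $X$ has $1/\kappa\le\ell(X)\le\kappa M$.
- $X$ is *close* if it is normalized and $\|U-I\|\le1/(2\sqrt M)$.
- A *regular start* is a nonrandom $X^{(0)}$ with eigenvalues in $[1/\kappa,\kappa]$ and $\ell(X^{(0)})\le\rho$. The identity is one.

After whitening, the observations are $p\times q$ matrices $Z_t$ with independent standard normal entries. For symmetric $H,K$ let
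$$\nu(H,K)=\frac1{npq}\sum_{t=1}^n\operatorname{tr}(HZ_tKZ_t^T)-\tau(H)\tau(K).$$
Then, up to an additive constant,
$$\frac{J(X,Y)}{pq}=\tau(U)\tau(V)+\nu(U,V)-\tau(\log U)-\tau(\log V)+\lambda\ell(X)\ell(Y).\tag{4}$$
Let $G=(nq)^{-1}\sum_tZ_tZ_t^T-I$, so that $\nu(H,I)=\tau(GH)$. Let $G'$ be its counterpart for the second factor, and put $E=T_{Y_0}-A_0=A_0^{1/2}GA_0^{1/2}$.

**Lemma 1.** *Assume $\gamma\le1$ and fix a regular start. With probability at least $1-Ce^{-L}$:*

1. *$\|G\|_2,\|E\|_2\le C\sigma_0$ and $|E|_\infty\le C\lambda_0$. The two bounds on $E$ also hold for $E^{(0)}=T_{\bar X^{(0)}}-B_0$.*
2. *$|\nu(H,K)|\le C\gamma\|H\|\|K\|$ for all symmetric $H,K$.*
3. *If $\omega\le1$, then $|\nu(H,K)|\le C\omega\|H\|_*\|K\|_*$ for all symmetric $H,K$.*

*Proof.* For fixed $H,K$, the Hanson–Wright inequality [17] gives, with probability at least $1-2e^{-x}$,
$$|\nu(H,K)|\le C\|H\|\|K\|\sqrt{\frac x{npq}}+C\|H\|_2\|K\|_2\frac x{npq}.\tag{5}$$
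Apply (5) with $x=3L$ to each entry of $E$ and $E^{(0)}$. Apply it with $x=C(M+L)$ to their quadratic forms on a $1/4$-net of the unit sphere, of size at most $9^M$. This proves part 1.

Nets of both spheres likewise give $pq\,|\nu(uu^T,vv^T)|\le C\omega$ for all unit vectors $u,v$. Spectral decomposition of $H$ and $K$ proves part 3.

For part 2 we use the matrix Bernstein inequality [18, Thm. 6.2], after Hermitian dilation. If independent centered $a\times b$ matrices satisfy $\mathbb E\|F_t\|_2^j\le j!\beta^j$ for all $j\ge2$, then $\|\sum_tF_t\|_2\le C\beta(\sqrt{nx}+x)$ with probability at least $1-(a+b)e^{-x}$. Take $F_t=Z_t\otimes Z_t-\mathbb E(Z_t\otimes Z_t)$. Since $\|Z_t\|_2^2$ has subexponential norm at most $CM$, we may take $\beta=CM$. With $x=3L$ and $n\ge L$, the average $F$ of the $F_t$ has $\|F\|_2\le CM\sqrt{L/n}$. Finally, $pq\,\nu(H,K)=\operatorname{vec}(H)^TF\operatorname{vec}(K)$. □

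The next lemma controls the noise on a bounded spectral function of a matrix with small $\ell_1$ norm. Let $\psi(z)=z/(1+z^2)$ and $\psi_\Delta=\psi(A_0^{1/2}\Delta A_0^{1/2})$.

**Lemma 2.** *Assume $\gamma\le1$. With probability at least $1-Ce^{-L}$, every symmetric $\Delta$ satisfies*
$$|\tau(G\psi_\Delta)|\le C\|\psi_\Delta\|\sqrt{\lambda_0\ell(\Delta)}+C\lambda_0\ell(\Delta).\tag{6}$$

*Proof.* At most $(2p^2)^k\le e^{2Lk}$ symmetric matrices $\Lambda$ have entries in $\lambda_0\mathbb Z$ and $|\Lambda|_1=k\lambda_0$. Apply (5) to $(\psi_\Lambda,I)$ with $x=3Lk$, noting that $x/(npq)\le3\lambda_0\ell(\Lambda)$. A union bound over $k\ge1$ gives (6) on the whole lattice.

Now fix the data and $\Delta$. Round each upper triangular entry at random, without bias, to one of the two adjacent lattice points, and extend symmetrically to get $\Lambda$. With expectations taken over the rounding,
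$$\mathbb E\Lambda=\Delta,\qquad \mathbb E\,\ell(\Lambda)=\ell(\Delta),\qquad \mathbb E\|\Lambda-\Delta\|^2\le\lambda_0\ell(\Delta).$$
The matrices $\psi_\Delta$ and $\psi_\Lambda$ are the real parts of $Q=(A_0^{1/2}\Delta A_0^{1/2}-iI)^{-1}$ and of the corresponding resolvent $Q'$. Both resolvents have spectral norm at most one. With $\Xi=A_0^{1/2}(\Lambda-\Delta)A_0^{1/2}$,
$$Q'-Q=-Q\Xi Q'=-Q\Xi Q+Q\Xi Q\Xi Q'.$$
Hence $\|\psi_\Lambda-\psi_\Delta\|\le\|\Xi\|$ and $\|\mathbb E\psi_\Lambda-\psi_\Delta\|_*\le\mathbb E\|\Xi\|^2\le C\lambda_0\ell(\Delta)$. Average the lattice inequality, then use Cauchy–Schwarz and $\|G\|_2\le C$. □

Until the end of Section 6 we assume (3) and work on the events of Lemmas 1 and 2. These events do not depend on $\lambda$.

**Lemma 3.** *Assume $R\varepsilon\sqrt M\le c_0$. Then $J$ attains its minimum, and $\bar Y$ is close at every minimizer.*

*Proof.* Let $J(X,Y)\le J(X_0,Y_0)$, and define $\chi(z)=\operatorname{sign}(z)\min(|z|,\sqrt{|z|})$. Rescale $(X,Y)$ to $(aX,Y/a)$ so that $H=\chi(\log U)$ has trace zero. Put
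$$K=\chi(\log V),\quad h^2=\|H\|^2+\|K\|^2,\quad x=\ell(X-X_0),\quad y=\ell(Y-Y_0).$$

*Step 1: the likelihood.* We have $e^z-1-z\ge\chi(z)^2/3$. Also $|\chi(a)+\chi(b)|\le2|\chi(a+b)|$, because $\chi$ is odd, increasing and concave on $[0,\infty)$. In the joint eigenbasis this gives
$$U\otimes V-I-\log U\otimes I-I\otimes\log V\succeq\tfrac1{12}(H\otimes I+I\otimes K)^2.$$
Pair both sides with the whitened sample covariance, which is positive semidefinite, and divide by $pq$. By Lemma 1 the square contributes
$$\tau((I+G)H^2)+\tau((I+G')K^2)+2\nu(H,K)\ge h^2/2.$$
Therefore (4) yields
$$0\ge\frac{h^2}{24}+\tau(G\log U)+\tau(G'\log V)+\lambda\big[\ell(X)\ell(Y)-\ell(X_0)\ell(Y_0)\big].\tag{7}$$
Since $\|\log U\|_*,\|\log V\|_*\le h+h^2$, we get $h^2/24\le C\sigma_0(h+h^2)+\lambda\rho^2$. For small $c_0$ this forces $h\le1$. Thus $\ell(X)\ge e^{\tau(\log U)}/\kappa\ge c$, and likewise $\ell(Y)\ge c$.

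*Step 2: the linear terms.* If $\sigma=\sigma_0$, their absolute values are at most $C\sigma h$. If $\sigma=0$, use the scalar bounds
$$|\log u-\psi(u-1)|\le C\chi(\log u)^2,\qquad|\psi(u-1)|\le C|\chi(\log u)|\qquad(u>0).$$
With Lemma 2 they give
$$|\tau(G\log U)|\le C\sigma_0h^2+Ch\sqrt{\lambda_0x}+C\lambda_0x\le h^2/200+C\lambda_0x,$$
and similarly for $V$.

*Step 3: the penalty.* Let $\Delta=X-X_0$. Entrywise,
$$|X_{ij}|-|X_{0,ij}|\ge|\Delta_{ij}|-2\min(|\Delta_{ij}|,|X_{0,ij}|).$$
Let $\mathcal I$ index the rows of $\Delta$ with absolute sum above $8R$. Over entries whose row or column is in $\mathcal I$, the minima sum to at most $2R|\mathcal I|\le|\Delta|_1/4$.

The principal submatrix $\Delta'$ on the complement of $\mathcal I$ has $\|\Delta'\|_2\le8R$. Its ordered singular values are also at most $\kappa$ times those of $U-I$. Writing $u_j$ for the eigenvalues of $U$,
$$\|\Delta'\|_F^2\le\sum_j\min(8R,\kappa|u_j-1|)^2\le CR^2ph^2.$$
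The remaining minima sum to at most $\sqrt{dp}\,\|\Delta'\|_F$. Hence
$$\alpha:=\ell(X)-\ell(X_0)\ge x/2-CR\sqrt d\,h,$$
and similarly for $\beta=\ell(Y)-\ell(Y_0)$. Check the four sign patterns of $(\alpha,\beta)$, using $\ell(X),\ell(Y)\ge c$. The bracket in (7) is then at least
$$c(\alpha_++\beta_+)-\rho(\alpha_-+\beta_-)\ge c(x+y)/2-C\rho R\sqrt d\,h.$$

*Step 4: conclusion.* When $\sigma=0$, the term $c\lambda(x+y)/2$ absorbs $C\lambda_0(x+y)$ because $C_0$ is large. In both cases (7) gives $h\le CR\varepsilon$.

Thus $\|H\|_2,\|K\|_2\le h\sqrt M\le Cc_0<1$, so $H=\log U$ and $K=\log V$. The rescaled sublevel set lies in a compact subset of the domain, and the minimum is attained. Moreover $\|V-I\|\le2h\le Cc_0/\sqrt M$, so $\bar Y$ is close. □

## 4. DUAL FORMULATION

For $T\succeq0$ and $\mu\ge0$ with $T+\mu I\succ0$, let
$$\mathcal G(T,\mu)=\arg\min_{X\succ0}\{\operatorname{tr}(XT)-\log\det X+\mu|X|_1\}.$$
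The minimizer exists and is unique. Its inverse solves the dual problem $\max\{\log\det W:|W-T|_\infty\le\mu\}$ [19], and it is characterized by
$$X^{-1}=T+\mu\Gamma,\qquad|\Gamma|_\infty\le1,\qquad\Gamma_{ij}=\operatorname{sign}X_{ij}\ \text{ if }X_{ij}\ne0.\tag{8}$$
The block minimizers of $J$ are
$$\Psi(Y)=\mathcal G(T_Y,\lambda\ell(Y)),\qquad\Phi(X)=\mathcal G(T_X,\lambda\ell(X)).$$
They are homogeneous of degree $-1$. They are also defined when $\lambda=0$, because $\|G\|_2<1$ gives $T_Y\succeq\lambda_{\min}(V)T_{Y_0}\succ0$.

**Lemma 4.** *Let $U\in S^k_{++}$, $D=\tau(U+U^{-1})-2$ and $z=\|U-I\|_F$. Then:*

1. *$\tau(U)\le2+D$ and $1/\tau(U)\le2+D$.*
2. *$\|U-I\|_*\le\sqrt{2D}+D$ and $\|\bar U-I\|_*^2\le12D$.*
3. *$z^2/(1+z)\le kD$, and hence $z\le\sqrt{kD}+kD$.*

*Moreover, $\mathcal G$ is continuous. If $X=\mathcal G(T,\mu)$, $X'=\mathcal G(T',\mu')$ and $\Delta=X-X'$, then*
$$\tau(\Delta X^{-1}\Delta X'^{-1})\le\|T-T'\|\|\Delta\|+|\mu-\mu'|\,\ell(\Delta).\tag{9}$$

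*Proof.* Part 1 follows from $1/\tau(U)\le\tau(U^{-1})$. Since $D=\tau((U-I)^2U^{-1})$, Cauchy–Schwarz gives $\|U-I\|_*^2\le D(2+D)$. Together with $\|\bar U-I\|_*\le\min(2,2\|U-I\|_*)$, this proves part 2. Part 3 follows from $\|U\|_2\le1+z$.

For (9), subtract the two equations (8), pair with $\Delta$, and use $\tau(\Delta(\Gamma-\Gamma'))\ge0$. The left side of (9) equals $D$ for the matrix $X'^{-1/2}XX'^{-1/2}$, so part 3 gives continuity. □

The following bounds hold for an arbitrary input, which may depend on the data.

**Lemma 5.** *Let $Y$ be normalized, $\mu=\lambda\ell(Y)$, $X=\Psi(Y)$ and $D=\tau(U+U^{-1})-2$. Then*
$$D\le C(\mu\sqrt d+\sigma)\|U-I\|+|\nu(U-I,V-I)|,\tag{10}$$
$$D+\tfrac12\mu\ell(X)\le\tfrac32\mu\rho+C\sigma\|U-I\|_*+|\nu(U-I,V-I)|.\tag{11}$$

*Proof.* Since $\tau(V)=1$, we have $T_Y=A_0+E+E_Y$, where
$$\tau(HE_Y)=\nu(A_0^{1/2}HA_0^{1/2},V-I)\quad\text{for all symmetric }H.\tag{12}$$
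Put $\Delta=X-X_0$. By (8),
$$D=\tau(\Delta(A_0-X^{-1}))=-\tau(\Delta(E+\mu\Gamma))-\nu(U-I,V-I).\tag{13}$$

Suppose $\sigma=0$. Then $|E|_\infty\le\mu/2$, because $\mu\ge C_0\lambda_0/\kappa$. Entries outside the support of $X_0$ therefore contribute nonpositively to $-\tau(\Delta(E+\mu\Gamma))$, and this term is at most $\frac32\mu\sqrt d\,\|\Delta\|$. It is also at most $\frac32\mu\rho-\frac12\mu\ell(X)$, because $\tau(X\Gamma)=\ell(X)$.

If $\sigma=\sigma_0$, use these two bounds with $E$ removed, and add $|\tau(\Delta E)|=|\tau(G(U-I))|\le C\sigma\|U-I\|_*\le C\sigma\|U-I\|$. □

**Lemma 6.** *Let $d_1=\min(M,C\varepsilon^2/\lambda^2)$, with $d_1=M$ if $\lambda=0$. Let $\mathcal X$ and $\mathcal Y$ be the sets of close matrices with at most $d_1p$ and $d_1q$ nonzero entries, respectively.*

1. *If $Y$ is close, then $X=\Psi(Y)$ satisfies $\|U-I\|\le C\varepsilon$ and $\bar X\in\mathcal X$.*
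2. *If $Y,Y'\in\mathcal Y$, then their images satisfy*
$$\|U-U'\|+\|\bar U-\bar U'\|\le\vartheta\|V-V'\|,\qquad\vartheta=C\varepsilon\sqrt M\le\tfrac12.$$
3. *For the regular start, $Y=\Phi(\bar X^{(0)})$ satisfies $\|V-I\|\le C\varepsilon$ and $\bar Y\in\mathcal Y$.*

*Proof.* For part 1, $\ell(Y)\le\rho+\sqrt M\|Y-Y_0\|\le C\rho$, so $\mu\sqrt d\le C\varepsilon$. Also $\gamma\|V-I\|\le\lambda_0\le\varepsilon$. By (10) and Lemma 1(2), $D\le C\varepsilon\|U-I\|$. Lemma 4(3) gives $z/(1+z)\le C\varepsilon\sqrt p\le1/2$. Hence $\|U-I\|\le C\varepsilon$, and $\bar X$ is close.

By (12), $\|E_Y\|\le C\varepsilon$, so $\|X^{-1}-A_0-E_Y\|\le C\varepsilon$. On the support of $X$, the entries of $X^{-1}-T_Y$ have modulus $\mu\ge\lambda/\kappa$. These two matrices differ by $E$, and either $|E|_\infty\le\mu/2$ or $\|E\|\le C\varepsilon$. In both cases $\lambda^2|\operatorname{supp}X|\le Cp\varepsilon^2$, which proves part 1.

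For part 2, (12) and Lemma 1(2) give $\|T_Y-T_{Y'}\|\le C\gamma\|V-V'\|$. Sparsity gives
$$|\mu-\mu'|\le C\lambda\sqrt{d_1}\,\|V-V'\|,\qquad\ell(X-X')\le\sqrt{2d_1}\,\|X-X'\|.$$
By part 1, $X,X'\preceq CI$, so the left side of (9) is at least $c\|X-X'\|^2$. Therefore $\|U-U'\|\le C(\gamma+\lambda d_1)\|V-V'\|$. Here $\gamma\le\varepsilon\sqrt M$. Bounding the minimum in $d_1$ by the geometric mean gives $\lambda d_1\le C\varepsilon\sqrt M$. Finally, normalization is $C$-Lipschitz on $\{\|U-I\|\le1/2\}$.

For part 3, $T_{\bar X^{(0)}}=B_0+E^{(0)}$ and the penalty lies in $[\lambda/\kappa,C\lambda\rho]$. Repeat the proofs of (10) and of part 1 with $E^{(0)}$ in place of $E$ and without the term $E_Y$. □

## 5. ALGORITHM

We analyze the algorithm of [1], with each subproblem solved exactly.

**Algorithm 1** Penalized Flip-Flop (FFP)

1. **Input:** $\hat S_n$, $\lambda\ge0$, $X^{(0)}\in S^p_{++}$.
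2. **For** $k=1,2,\dots$, perform the sweep
$$Y^{(k)}\leftarrow\Phi(X^{(k-1)}),\qquad X^{(k)}\leftarrow\Psi(Y^{(k)}),\qquad\Theta^{(k)}\leftarrow X^{(k)}\otimes Y^{(k)}.$$

By homogeneity, normalizing the input of each half-step does not change $\Theta^{(k)}$. We do so only in the analysis.

### 5.1. Computational Complexity

A sweep takes $O(npq(p+q))$ operations to form $T_X$ and $T_Y$, plus two Glasso solves of sizes $p$ and $q$. By Theorem 1 below, $O(1+\log(pq/\delta)/\log(1/\vartheta))$ sweeps from a regular start reach Frobenius accuracy $\delta\in(0,1)$. Under the condition of part 2, an arbitrary start costs $O(\log(1/\varepsilon))$ more sweeps, however ill-conditioned it is.

### 5.2. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold and fix a regular start. With probability at least $1-Ce^{-L}$, simultaneously for all $\lambda\ge0$ satisfying (3), $J$ has a stationary point $\hat\Theta=X^*\otimes Y^*$ with the following properties. Here $\vartheta=C\varepsilon\sqrt M\le1/2$.*

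1. *From the regular start, FFP satisfies, with $k_0=1$,*
$$\|\Theta^{(k)}-\hat\Theta\|_F\le C\sqrt{pq}\;\varepsilon\,\vartheta^{2(k-k_0)},\qquad k\ge k_0.\tag{14}$$
2. *If $n\ge C_1\rho(M+L)$, then (14) holds for every $X^{(0)}\in S^p_{++}$, with $k_0=\lceil C\log(1/\varepsilon)\rceil$. In this case $\hat\Theta$ is the only stationary point of $J$ and is its global minimizer.*
3. *If $R\varepsilon\sqrt M\le c_0$, then $\hat\Theta$ is the unique global minimizer of $J$, whether or not the condition of part 2 holds.*

*Proof. Part 1.* By Lemma 6, the map $Y\mapsto\overline{\Phi(\Psi(Y))}$ sends the nonempty compact set $\mathcal Y$ into itself. It contracts the distance $\|V-V'\|$ by the factor $\vartheta^2$. Let $Y^*$ be its unique fixed point and let $X^*=\Psi(Y^*)$.

Then $\Phi(X^*)=aY^*$ for some $a>0$. The function $a\mapsto J(X^*,aY^*)=J(aX^*,Y^*)$ is uniquely minimized at $a=1$, so the pair is stationary. By Lemma 6, both $\bar V^{(1)}$ and $V^*$ are within $C\varepsilon$ of $I$, and $\bar Y^{(1)}\in\mathcal Y$. The contraction now gives (14).

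*Part 2.* It suffices to show that some normalized iterate is close after $O(\log(1/\varepsilon))$ half-steps. For a normalized input $Y$, put $\mu=\lambda\ell(Y)$ and $t=\|V-I\|_*\le2$. Let $\mu_+,t_+$ be the same quantities for the normalized output. The hypothesis says that $\rho\omega^2\le1/C_1$.

We first control the effective penalty $\mu$. By Lemmas 1(3) and 4(2), the last two terms of (11) sum to at most
$$C(\sigma+\omega t)(\sqrt{2D}+D)\le\tfrac12(D+b),\qquad b:=C(\sigma^2+\omega^2t^2).$$
Consequently
$$D+\mu\ell(X)\le3\mu\rho+b.\tag{15}$$
Lemma 4 and $\lambda\le\kappa\mu$ give
$$\mu_+\le(2+D)(3\lambda\rho+\kappa b),\qquad t_+^2\le12D.$$
For small $c_0$ and large $C_1$ we have $\rho(3\lambda\rho+\kappa b)\le C(\varepsilon+\rho\omega^2)\le1/12$. By (15), the potential $\Pi=\rho\mu+t^2/144$ therefore obeys
$$\Pi_+\le2\rho(3\lambda\rho+\kappa b)+\frac D6\le\frac\Pi2+C\rho(\lambda\rho+\sigma^2).$$
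For every start, $\Pi\le\kappa\lambda\rho M+1\le C/\varepsilon$. After $O(\log(1/\varepsilon))$ half-steps, and at all later ones, $\mu\le\varepsilon^2+C(\lambda\rho+\sigma^2)$. By (3) this gives $\mu\sqrt d\le C\varepsilon$.

From then on, (10) and Lemma 4 give
$$D\le C\varepsilon(\sqrt D+\sqrt M D)+C\omega t(\sqrt{2D}+D).$$
Hence $D\le C(\varepsilon^2+\omega^2t^2)$ and $t_+^2\le C\varepsilon^2+t^2/2$. After another $O(\log(1/\varepsilon))$ half-steps, $D\le C\varepsilon^2$. Lemma 4(3) gives $\|U-I\|\le C\varepsilon$, so $\bar X$ is close. Lemma 6 now yields (14).

FFP started at a stationary point does not move, so every stationary point equals $\hat\Theta$. FFP never increases $J$, so for every pair
$$J(X,Y)\ge J(X,\Phi(X))\ge J(X^*,Y^*).$$

*Part 3.* By Lemma 3 a global minimizer exists, and at any such point $\bar Y$ is close. A minimizer is stationary, so two applications of Lemma 6(1) give $\bar Y\in\mathcal Y$. It is a fixed point of the contraction, and hence equals $Y^*$. □

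Two special cases show the scope of the theorem.

- **The regularization path.** Let $p=q$ and $n\ge C\rho p$, and take $L=p$. With probability at least $1-Ce^{-p}$, the conclusions of part 2 hold for every $\lambda\in[0,c/(\rho\sqrt{dp})]$. For bounded $d$ the sample requirement is $n\ge Cp$.
- **Few samples.** Let $\lambda=C_0\lambda_0$. Parts 1 and 3 apply once $n$ exceeds a constant multiple of $R^2\rho^2dLM/m$. For bounded $R$ and $d$, this is the order $(M/m)\log M$ at which [3] analyzes finitely many iterations.

## 6. STATISTICAL CONSISTENCY

Let $\hat\Sigma_n=\hat\Theta^{-1}$ be the covariance estimate to which FFP converges. The following result needs no hypothesis on the behavior of the algorithm.

**Theorem 2.** *On the event of Theorem 1, for every $\lambda$ satisfying (3),*
$$\|\hat\Sigma_n-\Sigma_0\|_F+\|\hat\Theta-\Theta_0\|_F\le C\sqrt{pq}\;\varepsilon.$$
*For $\lambda=C_0\lambda_0$, the right side equals $CC_0\rho\sqrt{dML/n}$.*

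*If $A_0,B_0$ are fixed and $\lambda_n\to0$, then with probability tending to one FFP converges from every start to the unique global minimizer, and $\|\hat\Sigma_n-\Sigma_0\|_F=O_p(\lambda_n+n^{-1/2})$.*

*Proof.* Lemma 6 gives $\|U^*-I\|,\|V^*-I\|\le C\varepsilon$. Hence $\|U^*\otimes V^*-I\|_F\le C\sqrt{pq}\,\varepsilon$. By (3), the eigenvalues of $U^*$ and $V^*$ lie in $[1/2,3/2]$. Inverting and undoing the whitening therefore cost only constant factors.

For fixed $A_0,B_0$, take $d=M$ and any fixed admissible $L$. Since $\varepsilon\le\lambda_n\rho\sqrt M+\sigma_0$, all conditions of Theorem 1 hold for large $n$. As $L$ can be arbitrarily large, both claims follow. □

The schedules $\lambda_n=O(n^{-1/2})$ of [1] thus attain the rate $n^{-1/2}$ unconditionally. We claim no novelty for the order of the high dimensional error, which for bounded $d$ is that of [3]. The new statement is that FFP converges, and that its limit is the exact optimizer of (2) under the conditions of Theorem 1(2) or 1(3).

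## 7. COUNTEREXAMPLES

We first show that the order $n\asymp p$ for the regularization path cannot be lowered, even for the sparsest model. At $\lambda=0$ every stationary point is a global minimizer [10], so the obstruction comes from the penalty.

**Proposition 1.** *There are absolute constants $c_1,C>0$ with the following property. Let $p=q$, $\Sigma_0=I$, $p^{3/4}\le n\le c_1p$ and $\lambda=1/(20\sqrt{np})$. With probability at least $1-C\sqrt{n/p}$, $J$ has at least two distinct local minimizers.*

*Proof.* Take $A_0=B_0=I$, $L=1+\log p$, $s=1/\sqrt{np}$ and $N=ps=\sqrt{p/n}$. Both $N$ and $p$ are large when $c_1$ is small. We write $o(1)$ for quantities that vanish uniformly as $c_1\to0$.

By (5), the variables $G_{ij}/s$ are uniformly subexponential. Entries with disjoint index pairs are independent, and $\mathbb E\|G\|_F^2\ge N^2$. By Chebyshev's inequality, $\|G\|_F\ge N/2$ with probability at least $1-C/p$. Clipping the entries gives $G=G^\flat+G^\sharp$ with
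$$|G^\flat|_\infty\le N^{1/3}s,\qquad\mathbb E\|G^\sharp\|_F^2\le CN^2e^{-cN^{1/3}}.$$
So $\|G^\sharp\|_F\le1/N$ with probability at least $1-C/N$. We assume these events for $G$ and $G'$, together with Lemma 1. Let $\mathcal K=\{X:\tau(X)=1,\ \|X-I\|_F\le1/2\}$.

*An input in $\mathcal K$ produces a dense output.* Let $X\in\mathcal K$, $Y=\Phi(X)$, $\Delta=Y-I$ and $D=\tau(Y+Y^{-1})-2$. The penalty satisfies $\mu\le s/10$, and
$$Y^{-1}=I+G'+E_X+\mu\Gamma,\qquad\|E_X\|_F\le C\gamma=o(1),\qquad\|\mu\Gamma\|_F\le N/10.$$
The eigenvalues $w_j$ of $Y^{-1}$ thus satisfy $\sum_j(w_j-1)^2\ge N^2/9$. Since $\|G'+E_X\|_2\le1/2$, the Hoffman–Wielandt inequality bounds the terms with $w_j>2$ by $4\|\mu\Gamma\|_F^2\le N^2/25$. Hence
$$pD=\sum_j(w_j-1)^2/w_j\ge N^2/30.$$

Lemma 4(3) now gives $\|\Delta\|_F\le2pD$. From (13),
$$pD\le-\operatorname{tr}(\Delta G')+(C\gamma+\mu\sqrt p)\|\Delta\|_F,$$
and so $pD\le2|\operatorname{tr}(\Delta G')|$. We bound this trace in two ways.

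- Using $\|G'\|_2\le C/\sqrt n$ and Lemma 4(2) gives $D\le C/n$.
- Clipping gives $|\operatorname{tr}(\Delta G')|\le N^{4/3}\ell(\Delta)+2pD/N$, and so $\ell(\Delta)\ge cN^{2/3}$.

Therefore $\tau(Y)=1+o(1)$ and
$$\|\bar Y-I\|_F\le CN^2,\qquad cN^{2/3}\le\ell(\bar Y)\le CN^2.\tag{16}$$

*The next half-step returns to $\mathcal K$.* By (16), its penalty lies in $[2N^{1/3}s,CN^2s]$ and dominates $2|G^\flat|_\infty$. Let $z=\|\Psi(\bar Y)-I\|_F$. The support argument after (13) and Lemma 4(3) give
$$\frac z{1+z}\le CN^2s\sqrt p+\frac1N+C\gamma N^2=o(1),$$
because $N^2/\sqrt n\le p^{-1/8}$. So a normalized sweep maps $\mathcal K$ into its relative interior.

The function $j(X)=J(X,\Phi(X))$ is continuous and scale invariant, and a sweep does not increase it. Its minimum over $\mathcal K$ is therefore attained in the relative interior. This gives a local minimizer of $J$ with $\ell(\bar X)\le3/2$ and $\ell(\bar Y)\ge cN^{2/3}$. Exchanging the factors gives a different one. □

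The second example shows that an upper bound on $\lambda$ is necessary.

**Proposition 2.** *Let $p=q$ be sufficiently large, $P=\mathbf 1\mathbf 1^T/p$, $A_0=I+\frac{19}2P$, $B_0=I+9P$ and $\lambda=6/p$.*

1. *If $\hat S_n=\Sigma_0$, then $J$ has a saddle point, and FFP started at $I$ stops at a local minimizer that is not global.*
2. *For Gaussian samples and fixed $p$, the probability that FFP started at $I$ converges to a global minimizer tends to zero as $n\to\infty$.*

*Proof.* Put $X_\theta=I-\theta P$ for $0\le\theta<1$. Substitution in (8) shows that, for $a>0$,
$$\mathcal G(I+aP,\mu)\propto X_\theta,\qquad\theta=\frac{(a-p\mu)_+}{1+2\mu+(a-p\mu)_+}.\tag{17}$$
Also $\ell(X_\theta)=1+\theta-2\theta/p$ and $\tau((I+aP)X_\theta)=1+(a-(1+a)\theta)/p$.

Let $\hat S_n=\Sigma_0$. Normalized inputs then have $T_Y=A_0$ and $T_X=B_0$. As $p\to\infty$, the function $p^{-1}\min_{r>0}J(rX_\theta,X_{\theta'})-p$ converges in $C^2$ on compact sets, up to an additive constant, to
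$$f(\theta,\theta')=-\tfrac92\theta-4\theta'+6\theta\theta'-\log(1-\theta)-\log(1-\theta').$$

Starting from $I$, (17) gives $\theta'=3/4+o(1)$. The next half-step has $p\mu=21/2+o(1)>19/2$, so it returns a multiple of $I$. The inequality is strict, so the normalized sweep is constant near $\bar I$. Thus $j(X)\ge j(I)$ there, and we have a local minimizer. It is not global, because
$$f(0,3/4)-f(7/9,0)=\tfrac12-\log\tfrac98>0.$$

The point $(1/3,1/2)$ is critical for $f$, with Hessian determinant $9-36<0$. Being nondegenerate, it persists with an indefinite Hessian for large $p$. By (17), every block minimizer lies in the convex cone $\{rX_\theta\}$, and $J$ is convex in each block on that cone. The critical point is therefore stationary for the full objective, and it is a saddle. This proves part 1.

For part 2, choose a compact neighborhood of $\bar I$, among normalized matrices, on which the population sweep is constant. By continuity of $\mathcal G$, it remains invariant when $\hat S_n$ is near $\Sigma_0$. The gap in objective values also persists, and $\hat S_n\to\Sigma_0$ in probability. □

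FFP started at the saddle stays there, so parts 2 and 3 of [1, Thm. 1] fail as stated. In this example we may take $\kappa=11$, $d=p$ and $R=2$, and then $R\varepsilon\sqrt M\le24$ for large $n$. Hence, for dense factors, the upper bound on $\lambda$ in Theorem 1 is sharp up to its constant.

## 8. CONCLUSION

We proved that FFP computes the unique global minimizer of the $\ell_1$-penalized Kronecker likelihood at a linear rate in high dimension, which makes the consistency theorem of [1] unconditional. For sparse factors of equal size, order $p$ samples are sufficient, and in general necessary, for a single stationary point along the path $0\le\lambda\le c/\sqrt p$. With a tuned penalty, bounded row sums and the identity start, order $\log p$ samples suffice for global optimality.

Three questions are not settled here: whether a tuned penalty permits every start when $n\ll p$, what the sharp threshold is when $p$ and $q$ differ greatly, and how large $\lambda$ may be when $d\ll M$.
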